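# Sharp 2-norm error bounds for Lanczos methods and LSQR from an arbitrary spectral enclosure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $k$ steps of the Lanczos process have been applied, in exact arithmetic, to a real symmetric system $Ax=b$ whose eigenvalues are known to lie in a closed set $S$ with $0\notin S$. For $S=[a,\infty)$, Hallman showed that the solutions compatible with this information form an ellipsoid, up to boundary points. We treat every $S$, so that $A$ may be indefinite and its spectrum may have gaps or known outliers. Outside a degenerate case, in which they form a sphere, the compatible solutions lie in a region cut out by explicit coaxial quadrics. If the order of $A$ is at least $2k+3$, they are dense in this region, and they fill it when $S$ is bounded. We thereby obtain the best possible 2-norm error bounds for CG, SYMMLQ, and MINRES, and the point with the smallest guaranteed error. When $S$ consists of $d$ intervals of positive length, at most $2d$ of the up to $2^d$ quadrics are needed, and they can be found from $O(d)$ recursively updated scalars with a number of operations polynomial in $d$. A corresponding theorem holds for LSQR. On a family of positive definite problems with one known outlying eigenvalue, the new bounds improve on Hallman's by a factor at least proportional to the square root of the condition number.

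**Key words.** Lanczos process, conjugate gradient method, SYMMLQ, MINRES, LSQR, indefinite system, truncated moment problem, stopping criteria

**AMS subject classifications.** 65F10, 65F20, 44A60

## 1. Introduction

This paper concerns the error of Krylov subspace methods for the system

$$Ax=b, \tag{SYM}$$

where $A\in\mathbb R^{n\times n}$ is symmetric and nonsingular, and for the least-squares problem

$$\min_x\|\hat Ax-\hat b\|,\qquad \hat A\in\mathbb R^{m\times n}. \tag{LS}$$

The conjugate gradient method (CG), SYMMLQ, and MINRES [13] solve (SYM) by means of the Lanczos process. LSQR [14] solves (LS) by means of the Golub–Kahan process. Until the process terminates, its output alone gives no upper bound on the distance from an iterate to the solution $x_*$, so some prior knowledge is required.

The usual assumption is $A\succeq aI$ for a known $a>0$. Gauss–Radau quadrature then bounds the $A$-norm of the CG error [4]. Estrin, Orban, and Saunders [2, 3] obtained 2-norm bounds from the same assumption; for indefinite matrices their bounds become estimates. Hallman [5] settled the problem for this type of information. He showed that $x_*$ lies in an ellipsoid, cut by a half-space in the case of (LS), and that no interior point of this set can be excluded.

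These optimal bounds can still be far above the true error, particularly late in the iteration [5, 9], and Hallman's theorem shows that only further information can help. Such information often exists. One may know an upper bound on the spectrum, enclosures for a few outlying eigenvalues, or intervals on both sides of the origin for a saddle-point matrix. We determine exactly what any enclosure of the spectrum implies about $x_*$.

Our tools come from the truncated moment problem. Canonical representations and the maximal mass principle are classical [7]. The criterion for a moment sequence to have a representing measure on a set with gaps rests on work of Kuhlmann, Marshall, and Schwartz [8], and Nailwal and Zalar [11] treat arbitrary closed sets and rational moments. A related scalar question, the range of the Stieltjes transform at a nonreal point, is studied by di Dio [1]. To our knowledge, the region for the solution vector, the linear bound on the number of its faces, and the method for computing it are new.

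### 1.1. Summary of main results

Let $S$ be a closed set that contains the spectrum of $A$ and omits $0$. After $k$ steps, each possible solution has the form $z=x^L+\zeta w+z^\perp$. Here $x^L$ is the SYMMLQ iterate, $w$ is the normalized MINRES residual, and $z^\perp$ is orthogonal to all Lanczos vectors computed so far. Number the gaps of $S$ so that gap $0$ contains the origin. To each set $J$ of at most $k+1$ gaps we attach an explicit polynomial $\psi_J$ of degree at most two (equation (3.3)), and we define a region $\mathcal R$ by

$$\sup_{J\not\ni0}\psi_J(\zeta)\ \le\ \|z^\perp\|^2\ \le\ \inf_{J\ni0}\psi_J(\zeta). \tag{1.1}$$

The results below require that step $k$ be *regular*. This always holds in the setting of [5], and it holds whenever the eigenvalues are interior to $S$. At any other step the possible solutions form a sphere (section 3.1).

- The solution lies in $\mathcal R$ (Theorem 3.4).
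- If $S$ has $d\le\infty$ components and $n\ge\min\{2k+3,\,k+d+1\}$, then $\mathcal R$ is the closure of the set of possible solutions (Theorem 3.5). This yields optimal error bounds and an optimal iterate (Theorem 3.8).
- If $S$ consists of finitely many intervals of positive length, then at most $2d$ of the inequalities in (1.1) are needed (Theorem 3.6). Tracking the data costs $O(d)$ operations per step, and finding those inequalities costs a number polynomial in $d$ and independent of $k$ and $n$ (Theorem 4.1).
- For (LS), under a similar condition on $m$, the sharp region is the intersection of $\mathcal R$ with a half-space (Theorem 5.1).

The case $S=[a,\infty)$ recovers [5, Thms. 3.4, 3.6, and 3.8]. Proposition 6.1 shows that one additional gap can reduce the bounds by an arbitrarily large factor. All results are for exact arithmetic.

### 1.2. Organization

Section 2 reviews the Lanczos process and the moment theory we need. Section 3 derives the region, proves that it is sharp, and counts its faces. Section 4 explains how to compute it, and section 5 treats least-squares problems. Section 6 gives two examples, and section 7 concludes.

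### 1.3. Notation

Unmarked norms are Euclidean. The space of real polynomials of degree at most $\ell$ in the variable $\theta$ is $\mathcal P_\ell$, with $\mathcal P_{-1}=\{0\}$. Measures are finite and nonnegative, and $\delta_t$ is the unit mass at $t$. A measure *represents* a linear functional on $\mathcal P_\ell$ if the functional is integration against it. The symmetric difference of sets is written $\triangle$. We usually suppress the step number $k$.

## 2. Background

### 2.1. The Lanczos process

Starting from $v_0=0$ and $\beta_1v_1=b$, the recurrence

$$\beta_{j+1}v_{j+1}=Av_j-\alpha_jv_j-\beta_jv_{j-1} \tag{2.1}$$

produces orthonormal bases $V_j=[v_1,\dots,v_j]$ of the spaces $\mathcal K_j=\operatorname{Span}\{b,Ab,\dots,A^{j-1}b\}$. We fix $k\ge1$ and assume that the process has not terminated after $k$ steps, so that $\dim\mathcal K_{k+1}=k+1$. The following definition is adapted from [5].

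**Definition 2.1.** A symmetric matrix $A'\in\mathbb R^{n\times n}$ is *indistinguishable* from $A$ if $A'V_k=AV_k$ and its spectrum lies in $S$. The set of *possible solutions* is

$$\mathcal X:=\{A'^{-1}b:\ A'\text{ is indistinguishable from }A\}.$$

The condition $A'V_k=AV_k$ says exactly that $k$ Lanczos steps give the same output for $(A',b)$ as for $(A,b)$.

### 2.2. SYMMLQ

The SYMMLQ iterate $x^L=x_k^L$ is the orthogonal projection of $x_*$ onto $A\mathcal K_k$. Let $w=w_k$ be the unit vector in $\mathcal K_{k+1}$ that is orthogonal to $A\mathcal K_k$ and has $\rho:=b^Tw>0$. The MINRES residual is $\rho w$. Starting from $x_0^L=0$ and $w_0=v_1$, SYMMLQ computes

$$w_k=s_kw_{k-1}-c_kv_{k+1},\qquad x_k^L=x_{k-1}^L+\tau_k(c_kw_{k-1}+s_kv_{k+1}), \tag{2.2}$$

where the scalars $c_k,s_k,\tau_k$ cost $O(1)$ operations per step [13].

If $z\in\mathcal X$ and $v\in\mathcal K_k$, then $(Av)^Tz=v^Tb$. Hence $\mathcal X$ lies in the affine space $\mathcal Z:=x^L+(A\mathcal K_k)^\perp$. Each $z\in\mathcal Z$ can be written uniquely as

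$$z=x^L+\zeta w+z^\perp,\qquad z^\perp\perp\mathcal K_{k+1}. \tag{2.3}$$

### 2.3. Gaps and moments

It is convenient to work with reciprocals of eigenvalues. Let $\Theta$ be the closure of $\{1/\lambda:\lambda\in S\}$. This set is compact and has at least two points. It contains $0$ only when $S$ is unbounded, and in that case $0$ is not isolated.

The *gaps* are the bounded components $(\theta_j^-,\theta_j^+)$, $j=1,2,\dots$, of $\mathbb R\setminus\Theta$, together with gap $0$, which runs from $\theta_0^-:=\max\Theta$ through $\infty$ to $\theta_0^+:=\min\Theta$. Let $g$ be the number of gaps and $d$ the number of components of $S$. If $d$ is finite, then $g\le d$. Define

$$q_0=-(\theta-\theta_0^-)(\theta-\theta_0^+),\qquad q_j=(\theta-\theta_j^-)(\theta-\theta_j^+)\quad(j\ge1).$$

For a finite set $J$ of gaps, put $q_J=\prod_{j\in J}q_j$ and let $E_J$ be the set of their endpoints. Then $q_J$ vanishes on $E_J$ and is positive on $\Theta\setminus E_J$. Its leading coefficient $\epsilon_J$ is $-1$ if $0\in J$ and $1$ otherwise.

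Let $\mathcal C_\ell$ be the cone of functionals on $\mathcal P_\ell$ represented by measures on $\Theta$. We use the following standard facts [7, 16].

- **(M1)** The cone $\mathcal C_\ell$ is closed. It consists of the functionals that are nonnegative on each $f\in\mathcal P_\ell$ with $f\ge0$ on $\Theta$. Each member has a representing measure with at most $\ell+1$ atoms.
- **(M2)** A member of $\mathcal C_\ell$ is a boundary point if and only if it annihilates some nonzero $f\in\mathcal P_\ell$ with $f\ge0$ on $\Theta$. Its representing measure is then carried by the zeros of $f$ and is unique.

The next lemma is a form of the results in [8, 11]. We include a proof because we use a single quadratic for the outer gap.

**Lemma 2.2.** *If $f\in\mathcal P_{2\ell}$ is nonnegative on $\Theta$, then $f$ is a finite sum of terms $q_Jp^2$ with $|J|+\deg p\le\ell$.*

*Proof.* Regard $f$ as a binary form of degree $2\ell$ on the real projective line, and use induction on $\ell$. If $f$ is nowhere negative, it is a sum of squares. Otherwise let $I$ be a component of $\{f<0\}$. This is an arc inside some gap $j$, and its endpoints are distinct zeros of $f$. Thus $f=hf_1$, where the quadratic form $h$ is negative exactly on $I$.

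The form $f_1$ is positive on $I$, hence nonnegative at the endpoints of $I$. It is nonnegative at all other points of $\Theta$ because $h>0$ there. The induction hypothesis therefore applies to $f_1$. Since $h\ge0$ wherever $q_j\ge0$, the S-lemma writes $h$ as a nonnegative multiple of $q_j$ plus a sum of squares. Multiply the two representations and absorb any factor $q_j^2$ into the square. ∎

## 3. Bounding the error

We begin by stating, for (SYM), the result that we extend.

**Theorem 3.1** (Hallman [5, Thms. 3.4, 3.8, and 5.1]). *Let $S=[a,\infty)$ with $a>0$, and let $\tilde\phi\ge\|x_*-x_k^{CG}\|_A$ be the Gauss–Radau bound with node $a$. Then $\mathcal X$ lies in an ellipsoid in $\mathcal Z$ and contains its interior. One axis of the ellipsoid joins the CG iterate $x_k^{CG}$ to the Gauss–Radau iterate. The other semiaxes are orthogonal to $\mathcal K_{k+1}$ and have length $\tilde\phi/(2\sqrt a)$.*

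The proof in [5] rests on the matrix inequality $A'\succeq aI$. The matrices with spectrum in a disconnected set do not form a convex set, so we work with their spectral measures instead.

### 3.1. Decomposition lemma

As in the theory of harmonic Ritz values [12], we read the Krylov sequence backward, as a sequence for $A^{-1}$. Define a linear bijection $\Phi:\mathcal P_k\to\mathcal K_{k+1}$ and a functional $\mathcal L$ on $\mathcal P_{2k}$ by

$$\Phi(\theta^j)=A^{k-j}b,\qquad \mathcal L(\theta^j)=b^TA^{2k-j}b.$$

Then $\mathcal L(pq)=\Phi(p)^T\Phi(q)$ is an inner product on $\mathcal P_k$. Neither $\Phi$ nor $\mathcal L$ changes if $A$ is replaced by an indistinguishable matrix. If $b_i$ are the coordinates of $b$ in an orthonormal eigenbasis of $A$, then $\mathcal L$ is represented by

$$\nu_A:=\sum_i\lambda_i^{2k}b_i^2\,\delta_{1/\lambda_i}.$$

For $y=(\zeta,\xi)\in\mathbb R^2$, extend $\mathcal L$ to a functional $\mathcal L_y$ on $\mathcal P_{2k+2}$ by

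$$\mathcal L_y(\theta^{2k+1})=b^Tx^L+\rho\zeta,\qquad \mathcal L_y(\theta^{2k+2})=\|x^L\|^2+\xi.$$

Every extension of $\mathcal L$ arises from exactly one $y$. For $z$ as in (2.3), put $y(z):=(\zeta,\ \zeta^2+\|z^\perp\|^2)$. Finally, define

$$\omega:=\Phi^{-1}(w),\qquad u_\zeta:=\theta^{k+1}-\Phi^{-1}(x^L+\zeta w)=u_0-\zeta\omega.$$

**Lemma 3.2.** *For all $y=(\zeta,\xi)$ and $p\in\mathcal P_k$,*

$$\mathcal L_y(u_\zeta p)=0,\qquad \mathcal L_y(u_\zeta^2)=\xi-\zeta^2. \tag{3.1}$$

*A point $z\in\mathcal Z$ belongs to $\mathcal X$ if and only if $\mathcal L_{y(z)}$ is represented by a measure on $\Theta\setminus\{0\}$ with at most $n$ atoms.*

*Proof.* For $z\in\mathcal Z$, extend $\Phi$ to $\mathcal P_{k+1}$ by $\Phi_z(\theta^{k+1})=z$. We have $z^TA^{k-j}b=b^TA^{k-j-1}b$ for $j<k$, and the two top moments of $\mathcal L_{y(z)}$ are $b^Tz$ and $z^Tz$. Hence

$$\mathcal L_{y(z)}(pq)=\Phi_z(p)^T\Phi_z(q),\qquad p,q\in\mathcal P_{k+1}. \tag{3.2}$$

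The choice $z=x^L+\zeta w$ gives $\Phi_z(u_\zeta)=0$, which proves (3.1) for $\xi=\zeta^2$. The general case follows because $\xi$ enters only the top moment and $u_\zeta$ is monic.

If $z=A'^{-1}b$ with $A'$ indistinguishable from $A$, then $\Phi_z(p)=p(A'^{-1})A'^kb$. By (3.2), $\nu_{A'}$ represents $\mathcal L_{y(z)}$.

Conversely, let $\sum_{i=1}^n\gamma_i^2\delta_{t_i}$ represent $\mathcal L_{y(z)}$, where $t_i\in\Theta\setminus\{0\}$ and zero weights are allowed. Put $D=\operatorname{diag}(t_i)$ and $\gamma=(\gamma_i)$. By (3.2), the vectors $D^j\gamma$, $0\le j\le k+1$, have the same Gram matrix as the vectors $\Phi_z(\theta^j)$. So there is an orthogonal $W$ with $WD^j\gamma=\Phi_z(\theta^j)$ for these $j$. The matrix $A':=WD^{-1}W^T$ has its spectrum in $S$ and maps $\Phi_z(\theta^{j+1})$ to $\Phi_z(\theta^j)$ for $0\le j\le k$. Thus $A'$ agrees with $A$ on $\mathcal K_k$, and $A'z=b$. ∎

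We call step $k$ **regular** if $\mathcal L(q_Jp^2)>0$ whenever $p\ne0$ and $|J|+\deg p\le k$. By Lemma 2.2 and (M2), this says that $\mathcal L$ is interior to $\mathcal C_{2k}$.

The step is regular whenever no gap has both endpoints among the reciprocals of the eigenvalues. Indeed, $\mathcal L(q_Jp^2)=0$ would then leave $\nu_A$ with at most $|J|+\deg p\le k$ atoms, contradicting $\dim\mathcal K_{k+1}=k+1$. This covers $S=[a,\infty)$ and every $S$ that contains the spectrum in its interior.

If the step is not regular, then $\nu_A$ is the only measure on $\Theta$ that represents $\mathcal L$. Lemma 3.2 then gives $\mathcal X=\{z\in\mathcal Z:y(z)=y(x_*)\}$, a sphere, possibly of radius zero, centered at the projection of $x_*$ onto $\mathcal K_{k+1}$. This settles the degenerate case.

### 3.2. A bound by quadrics

Let $K$ be the reproducing kernel of $\mathcal P_k$, so that $\mathcal L(K(\cdot,t)p)=p(t)$ for $p\in\mathcal P_k$. For $|J|\le k+1$, define

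$$K_J:=\big[K(\theta_i^-,\theta_j^+)\big]_{i,j\in J},\qquad \psi_J(\zeta):=-\,u_\zeta(\theta_J^+)^T\,K_J^{-1}\,u_\zeta(\theta_J^-), \tag{3.3}$$

where $u_\zeta(\theta_J^\pm)$ is the vector with entries $u_\zeta(\theta_j^\pm)$, $j\in J$. We set $\psi_\emptyset=0$. The next lemma is in the spirit of Christoffel's formula for a polynomial change of weight [17, Thm. 2.5].

**Lemma 3.3.** *Suppose that the step is regular and $|J|\le k+1$. Then $K_J$ is nonsingular. Among monic polynomials $p$ of degree $k+1-|J|$, the quantity $\mathcal L_y(q_Jp^2)$ has a unique minimizer $p_J$, which depends continuously on $y$. The minimum is*

$$Q_J(y):=\epsilon_J\big(\xi-\zeta^2-\psi_J(\zeta)\big).$$

*In particular, $Q_J$ is concave.*

*Proof.* Put $f^\pm=\prod_{j\in J}(\theta-\theta_j^\pm)$, so that $q_J=\epsilon_Jf^-f^+$. Each of $f^-$ and $f^+$ has distinct zeros. The polynomials $K(\cdot,\theta_j^+)$, $j\in J$, form a basis of the orthogonal complement $\mathcal N$ of $f^+\mathcal P_{k-|J|}$ in $\mathcal P_k$.

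Suppose that $K_Jc=0$. Then $\phi=\sum_jc_jK(\cdot,\theta_j^+)\in\mathcal N$ vanishes at each $\theta_i^-$, $i\in J$, so $\phi=f^-h$ with $h\in\mathcal P_{k-|J|}$. Hence $\mathcal L(q_Jh^2)=\epsilon_J\mathcal L(\phi f^+h)=0$. Regularity gives $h=0$, and so $c=0$.

By regularity, the quadratic function being minimized has a positive definite Hessian, which does not depend on $y$. The minimizer is therefore unique and continuous in $y$, and it satisfies

$$\mathcal L_y(f^-p_J\cdot f^+h)=0\qquad\text{for all }h\in\mathcal P_{k-|J|}.$$

Write $f^\pm p_J=u_\zeta+\phi^\pm$ with $\phi^\pm\in\mathcal P_k$. By (3.1), the last condition says that $\phi^-\in\mathcal N$, say $\phi^-=\sum_jc_jK(\cdot,\theta_j^+)$. Evaluation at the zeros of $f^-$ gives $K_Jc=-u_\zeta(\theta_J^-)$. Evaluation at the zeros of $f^+$ gives $\phi^+(\theta_j^+)=-u_\zeta(\theta_j^+)$. Using (3.1) again,

$$\epsilon_J\mathcal L_y(q_Jp_J^2)=\xi-\zeta^2+\mathcal L(\phi^-\phi^+)=\xi-\zeta^2-c^Tu_\zeta(\theta_J^+)=\xi-\zeta^2-\psi_J(\zeta).$$

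Finally, $Q_J$ is concave because it is a minimum of affine functions of $y$. ∎

Define

$$\mathcal M:=\{y\in\mathbb R^2:\ Q_J(y)\ge0\text{ for all }|J|\le k+1\},\qquad \mathcal R:=\{z\in\mathcal Z:\ y(z)\in\mathcal M\}.$$

Thus $\mathcal R$ is the region (1.1). If $0\in J$, then $\psi_J+\zeta^2$ is concave, so the inequality for $J$ confines $z$ to an ellipsoid. The remaining inequalities remove points near the common axis of these ellipsoids.

**Theorem 3.4.** *At a regular step, $\mathcal M$ is the set of $y$ for which $\mathcal L_y$ has a representing measure on $\Theta$. It is compact and convex, and $\mathcal X\subseteq\mathcal R$. In particular, $x_*\in\mathcal R$.*

*Proof.* By (M1) and Lemma 2.2, a representing measure exists if and only if $\mathcal L_y(q_Jp^2)\ge0$ whenever $|J|+\deg p\le k+1$. These conditions hold automatically when $|J|+\deg p\le k$. By Lemma 3.3, the others are the inequalities $Q_J(y)\ge0$. The set $\mathcal M$ is closed and convex, and it is bounded because the measures have fixed mass and $\Theta$ is compact. The inclusion follows from Lemma 3.2. ∎

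### 3.3. Tightness of bounds

Put $N:=\min\{2k+3,\ k+d+1\}$.

**Theorem 3.5.** *Suppose that the step is regular and $n\ge N$. Then $\mathcal R$ is the closure of $\mathcal X$. If $S$ is bounded, then $\mathcal R=\mathcal X$. For any $S$, the set $\mathcal X$ contains every point outside $\mathcal K_k$ that is interior to $\mathcal R$ relative to $\mathcal Z$.*

A point of $\mathcal Z\cap\mathcal K_k$ is the CG iterate, which is a boundary point in Theorem 3.1. The last assertion therefore includes the sharpness statement of that theorem.

*Proof.* Let $\mathcal M_0\subseteq\mathcal M$ be the convex set of those $y$ for which $\mathcal L_y$ has a finitely atomic representing measure on $\Theta\setminus\{0\}$.

We first show that $N$ atoms suffice for each $y\in\mathcal M_0$. Choose $\Lambda$ so large that the compact set $\Theta'=\{1/\lambda:\lambda\in S,\ |\lambda|\le\Lambda\}$ carries a representing measure. Applying (M1) to $\Theta'$ gives the bound $2k+3$.

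If $d$ is finite, then $\Theta'$ has at most $d-1$ bounded gaps. In this paragraph, $q_J$ refers to the gaps of $\Theta'$. Among the measures on $\Theta'$ that represent $\mathcal L_y$, let $\mu$ minimize $\int\theta^{2k+4}d\mu$. Consider the semidefinite forms $p\mapsto\int q_Jp^2d\mu$ on $\mathcal P_{k+2-|J|}$. Lowering the moment of order $2k+4$ can only increase the forms with $0\in J$. If all the forms with $0\notin J$ were definite, then (M1) and Lemma 2.2 would allow us to lower that moment slightly, contradicting minimality. So $\int q_Jp^2d\mu=0$ for some $J\not\ni0$ and some nonzero $p\in\mathcal P_{k+2-|J|}$. The number of atoms of $\mu$ is then at most

$$\deg p+2|J|\le k+2+|J|\le k+d+1.$$

Lemma 3.2 now gives

$$\mathcal X=\{z\in\mathcal Z:\ y(z)\in\mathcal M_0\}. \tag{3.4}$$

If $S$ is bounded, then $0\notin\Theta$ and $\mathcal M_0=\mathcal M$, and the proof is complete.

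Suppose that $S$ is unbounded. Take $y\in\mathcal M$ and a finitely atomic measure $\mu$ representing $\mathcal L_y$. Move any mass at $0$ to a nearby point $t\in\Theta\setminus\{0\}$, and call the result $\mu_t$. Fix $\tau\in(0,1)$. As $t\to0$, the functional

$$f\mapsto\mathcal L(f)-(1-\tau)\int f\,d\mu_t,\qquad f\in\mathcal P_{2k},$$

tends to the interior point $\tau\mathcal L$ of $\mathcal C_{2k}$. The convex cone generated by evaluations at points of $\Theta\setminus\{0\}$ is dense in $\mathcal C_{2k}$, so it contains the interior of $\mathcal C_{2k}$. For small $t$, the functional is therefore represented by a finitely atomic measure $\mu'$ on $\Theta\setminus\{0\}$, whose mass is $\tau\mathcal L(1)$.

The measure $(1-\tau)\mu_t+\mu'$ represents $\mathcal L$ and defines a point of $\mathcal M_0$ at distance $O(\tau+|t|)$ from $y$. Hence $\mathcal M_0$ is dense in $\mathcal M$. Since $n\ge k+2$, it follows from (3.4) that $\mathcal X$ is dense in $\mathcal R$.

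Finally, let $z\notin\mathcal K_k$ be interior to $\mathcal R$. If $z^\perp\ne0$, then $y(z)$ is interior to $\mathcal M$, so it lies in the dense convex subset $\mathcal M_0$. If $z^\perp=0$, then (3.1) shows that a representing measure is carried by the zeros of $u_\zeta$. We have $u_\zeta(0)\ne0$, since otherwise $z\in\Phi(\theta\mathcal P_{k-1})=\mathcal K_k$. Again $y(z)\in\mathcal M_0$. ∎

If $S$ is the spectrum of $A$ itself, we may take the $t_i$ in the proof of Lemma 3.2 to be the reciprocals of the eigenvalues, with multiplicity. At a regular step, every point of $\mathcal R$ is then attained by a matrix orthogonally similar to $A$, with no condition on $n$. So knowing the multiplicities as well cannot shrink the region.

### 3.4. Counting the quadrics

The definition of $\mathcal M$ involves as many as $2^g$ inequalities, but only linearly many are needed.

**Theorem 3.6.** *Suppose that the step is regular, $g$ is finite, and $S$ has more than $2k+2$ points. Then the boundary of $\mathcal M$ consists of at most $2g$ arcs, each contained in a curve $Q_J=0$. The corresponding inequalities, at most $2g$ in number, define $\mathcal M$ and hence $\mathcal R$.*

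The proof uses a version of the classical maximal mass principle [7]. Say that a measure $\mu$ on $\Theta$ is *pinned* at $t\in\Theta$ if some $f\in\mathcal P_{2k}$ is nonnegative on $\Theta$, positive at $t$, and zero on $\operatorname{supp}\mu\setminus\{t\}$.

**Lemma 3.7.** *Two measures on $\Theta$ that agree on $\mathcal P_{2k}$ and are pinned at the same point are equal.*

*Proof.* Let $\mu$ and $\mu'$ be the measures, and let $f$ pin $\mu$ at $t$. Then

$$f(t)\mu'\{t\}\le\int f\,d\mu'=\int f\,d\mu=f(t)\mu\{t\}.$$

By symmetry $\mu\{t\}=\mu'\{t\}$, so equality holds. Both measures are therefore carried by $t$ and the zeros of $f$. These are at most $2k+1$ points, so the moments through order $2k$ determine the masses. ∎

*Proof of Theorem 3.6.* Since $\mathcal L$ is interior to $\mathcal C_{2k}$, it remains in that cone after we subtract small masses at $2k+3$ points of $\Theta$. Hence some representing measure of $\mathcal L$ charges all these points. The corresponding $y_0\in\mathcal M$ has $Q_J(y_0)>0$ for every $J$. Thus $\mathcal M$ has interior points, and $\partial\mathcal M$ is a simple closed curve.

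Call $J$ *active* at $y\in\mathcal M$ if $|J|\le k+1$ and $Q_J(y)=0$. The boundary points are those with an active set. Call a boundary point a *corner* if it has more than one. By (M2), each boundary point $y$ has a unique representing measure $\mu_y$, whose support $X$ has at most $2k+2$ points. For every $J$,

$$|J|+|X\setminus E_J|\ge k+1,\quad\text{with equality if and only if }J\text{ is active}. \tag{3.5}$$

Indeed, $\int q_Jp^2d\mu_y=0$ exactly when $p$ vanishes on $X\setminus E_J$. The inequality follows from regularity, and the case of equality follows from Lemma 3.3. For active $J$, the zeros of $p_J$ are thus precisely the points of $X\setminus E_J$. Moreover, $\mu_y$ is pinned at each such point $t$, by the polynomial $q_Jp_J^2/(\theta-t)^2$.

We claim that at a corner, $\mu_y$ is pinned at an endpoint of a gap. Suppose not. Let $E$ be the set of all endpoints, and let $J$ be active. By the preceding observation, $X\cap E\subseteq E_J$. For $j\in J$, let $e$ be the number of points of $X$ in $E_J\setminus E_{J\setminus\{j\}}$. The left side of (3.5) for $J\setminus\{j\}$ equals $k+e$, so $e\ge1$. If $e=1$, then $J\setminus\{j\}$ is active and misses a point of $X\cap E$, which is impossible. So $e=2$ for every $j\in J$.

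Consequently each active set is a perfect matching of $X\cap E$ in the graph whose vertices are the endpoints and whose edges are the gaps. The symmetric difference of two distinct perfect matchings contains a cycle. A cycle of adjacent gaps goes around the whole projective line, which forces $\Theta=X$. This contradicts $|\Theta|>2k+2$ and proves the claim.

By Lemma 3.7 there are at most $|E|\le2g$ corners. They divide $\partial\mathcal M$ into at most $2g$ open arcs. On each arc the unique active set is locally constant, hence constant; we call it the *label* of the arc. By continuity, it is also active at the ends of the arc.

If $y\notin\mathcal M$, the segment from $y_0$ to $y$ crosses $\partial\mathcal M$ at a point where $Q_J=0$ for some label $J$. Since $Q_J$ is concave and $Q_J(y_0)>0$, we get $Q_J(y)<0$. The labels therefore define $\mathcal M$. ∎

### 3.5. Minimizing the error bound

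In the language of optimal recovery [10], the best iterate is the center of the smallest ball containing $\mathcal X$. Although $\mathcal R$ need not be convex, this center is easy to locate.

**Theorem 3.8.** *At a regular step, let $(\zeta_c,\xi_c)$ maximize $\xi-\zeta^2$ over $\mathcal M$, and put*

$$x^c:=x^L+\zeta_cw,\qquad R:=(\xi_c-\zeta_c^2)^{1/2}.$$

*Then $\|x^c-x_*\|\le R$. If $n\ge N$, then $\sup_{z\in\mathcal X}\|x-z\|\ge R$ for every $x\in\mathbb R^n$.*

*Proof.* Since $\mathcal M$ is convex, first-order optimality gives $(\xi-\xi_c)-2\zeta_c(\zeta-\zeta_c)\le0$ on $\mathcal M$. For $z\in\mathcal R$ with $y(z)=(\zeta,\xi)$, this reads

$$\|z-x^c\|^2=\xi-2\zeta_c\zeta+\zeta_c^2\le R^2.$$

If $n\ge N$, there is a unit vector $v\perp\mathcal K_{k+1}$. Both points $x^c\pm Rv$ lie in $\mathcal R=\overline{\mathcal X}$, and any $x$ is at distance at least $R$ from one of them. ∎

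The set $\mathcal X$ can only shrink when $k$ increases or $S$ is reduced. Under the hypotheses of Theorem 3.5, the same is therefore true of $\mathcal R$ and $R$.

### 3.6. New error bounds for CG, SYMMLQ, and MINRES

Let $x\in\mathcal K_{k+1}$ be any iterate. At a regular step, (2.3) and Theorem 3.4 give

$$\min_{\mathcal M}\,(\xi-2\zeta w^Tx)\ \le\ \|x-x_*\|^2-\|x-x^L\|^2\ \le\ \max_{\mathcal M}\,(\xi-2\zeta w^Tx). \tag{3.6}$$

If $n\ge N$, neither side can be improved. In the setting of Theorem 3.6, these extrema and the one in Theorem 3.8 are found by optimizing a quadratic in $\zeta$ on each of at most $2g$ arcs.

There is a closed form when $\Theta=[\theta_{\min},\theta_{\max}]$. This covers both a bounded interval $S$ and the indefinite case $S=\mathbb R\setminus(-a',a)$ with $a,a'>0$. Since $\Phi(\mathcal P_{k-1})=A\mathcal K_k$, the polynomial $\omega$ is the orthonormal polynomial of degree $k$, with leading coefficient $1/\rho$. By (3.1), $u_0$ is the next monic orthogonal polynomial for $\mathcal L_{(0,1)}$. For any $S$, the Christoffel–Darboux formula [17] therefore reads

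$$\rho\,(t-t')K(t,t')=u_0(t)\omega(t')-\omega(t)u_0(t'). \tag{3.7}$$

The coefficient of $\zeta^2$ in $\psi_{\{0\}}$ is at most $-1$, so $\omega$ does not vanish at $\theta_{\min}$ or $\theta_{\max}$. Let $\zeta_-$ and $\zeta_+$ be the values of $u_0/\omega$ at these two points. Then (3.3) and (3.7) show that $\mathcal R$ is the ellipsoid

$$\|z^\perp\|^2\le\frac{\rho(\theta_{\max}-\theta_{\min})}{\zeta_+-\zeta_-}(\zeta_+-\zeta)(\zeta-\zeta_-),$$

for which

$$\zeta_c=\tfrac12(\zeta_-+\zeta_+),\qquad R=\tfrac12\sqrt{\rho(\theta_{\max}-\theta_{\min})(\zeta_+-\zeta_-)}.$$

The choice $\Theta=[0,1/a]$ gives the ellipsoid of Theorem 3.1. The ellipsoidal shape in the one-gap case can also be deduced from Krein's theorem that the self-adjoint contractive extensions of a symmetric contraction form an operator interval [6].

## 4. Practical considerations

Formula (3.3) needs only values of polynomials at the endpoints of the gaps. When $k$ increases by one, the polynomial representing a fixed vector is multiplied by $\theta$. Let $\pi_k$ represent $v_{k+1}$ at step $k$, and indicate the step elsewhere by a superscript. Then (2.1) and (2.2) give

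$$\begin{aligned}
\beta_{k+1}\pi_k&=(1-\alpha_k\theta)\pi_{k-1}-\beta_k\theta^2\pi_{k-2},\\
\omega^{(k)}&=s_k\theta\,\omega^{(k-1)}-c_k\pi_k,\\
u_0^{(k)}&=\theta\,u_0^{(k-1)}-\tau_k\big(c_k\theta\,\omega^{(k-1)}+s_k\pi_k\big),\\
K^{(k)}(\theta,\theta)&=\theta^2K^{(k-1)}(\theta,\theta)+\pi_k^2.
\end{aligned}\tag{4.1}$$

The initial values are $\pi_{-1}=0$, $\pi_0=\omega^{(0)}=1/\beta_1$, $u_0^{(0)}=\theta$, and $K^{(0)}=1/\beta_1^2$. Running (4.1) at the endpoints costs $O(g)$ scalar operations per step. The values of $K$ at pairs of distinct endpoints follow from (3.7), with $\rho=\beta_1s_1\cdots s_k$. Any one $\psi_J$ can then be formed in $O(g^3)$ operations.

For small $g$ one can form them all. For larger $g$, the labels can be found by walking around $\partial\mathcal M$.

**Theorem 4.1.** *Suppose that the step is regular and $S$ is a finite union of intervals of positive length. Given $\rho$ and the values in (4.1) at the endpoints, the arcs of $\partial\mathcal M$ and their labels can be computed with $O(g^6)$ arithmetic operations, comparisons, and square roots.*

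*Proof.* We keep the notation of section 3.4. Distinct gaps now have disjoint endpoints. By (3.5), the active sets at a boundary point are therefore those that contain each gap with both endpoints in $X$ and no gap with neither endpoint in $X$. They are unrestricted on the set $F$ of gaps with exactly one endpoint in $X$. Thus corners are the points with $F\ne\emptyset$, and for any active $J$,

$$F=\{j:\ J\triangle\{j\}\text{ is active}\}. \tag{4.2}$$

Along a closed arc with label $J$, the zeros of $p_J$ are simple, avoid $E_J$, and move continuously. The masses of $\mu_y$ at these zeros and on $E_J$ solve a Vandermonde system, so they are continuous as well. We also need the following fact.

(∗) *Let $t'$ be an endpoint of gap $j$. If two boundary points each have an active set containing $j$, and their measures have the same mass at $t'$, then the points coincide.*

To prove it, delete the common mass at $t'$. Each remaining measure is pinned at the other endpoint of gap $j$ by its own polynomial $q_{J\setminus\{j\}}p_J^2$, and Lemma 3.7 applies.

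*Passing a corner.* Let $J$ and $J'$ be the labels on the two sides of a corner. We claim that $J'=J\triangle F$. Both sets are active at the corner, so $J\triangle J'\subseteq F$. Let $j\in F$ have endpoints $t\in X$ and $t'\notin X$.

If $j\in J\cap J'$, then the mass at $t'$ is positive on both open arcs and tends to zero at the corner. It takes a common value on the two sides, contradicting (∗).

If $j\notin J\cup J'$, then on each side a zero of the minimizing polynomial tends to $t$. On the open arcs these zeros lie in $\Theta\setminus\{t\}$, so they approach $t$ from the same side. Two distinct boundary measures are then pinned at a common point, contradicting Lemma 3.7. This proves the claim.

*Tracing the boundary.* Suppose that we know one noncorner boundary point and its label $J$. To move counterclockwise, follow the graph $\xi=\zeta^2+\psi_J(\zeta)$ with $\zeta$ increasing if $0\notin J$ and decreasing if $0\in J$. By (4.2), the arc ends at the next zero of one of the polynomials $\psi_{J\triangle\{j\}}-\psi_J$ with $|J\triangle\{j\}|\le k+1$. Those that vanish there determine $F$, and the next label is $J\triangle F$. By Theorem 3.6, a full circuit requires $O(g^2)$ of the polynomials $\psi_J$.

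*Finding a starting point.* We insert the gaps one at a time. Let $\mathcal M^{(i)}$ be the set obtained when $\Theta$ is enlarged so that only gaps $0,\dots,i$ remain. Regularity is inherited, and the preceding arguments apply to each $\mathcal M^{(i)}$. For $i=0$, start at $(\zeta,\zeta^2)$, where $\zeta$ maximizes $\psi_{\{0\}}$. This point has label $\emptyset$.

For $i\ge1$, some label of $\mathcal M^{(i)}$ omits $i$. Otherwise, by (∗), the mass at $\theta_i^+$ would be a continuous injection of a closed curve into $\mathbb R$. The noncorner points of $\partial\mathcal M^{(i)}$ with a label $J\not\ni i$ are exactly the noncorner points of $\partial\mathcal M^{(i-1)}$ with label $J$ whose measure has no atom in $[\theta_i^-,\theta_i^+]$.

This last condition is automatic if $|J|=k+1$. Otherwise it is equivalent to $Q_{J\cup\{i\}}(y)>0$. Necessity holds because the point is not a corner of $\mathcal M^{(i)}$. For sufficiency, fix $t\in X\setminus E_J$ and use $p_J/(\theta-t)$ as a trial polynomial for $J\cup\{i\}$ in Lemma 3.3; this gives $q_i(t)>0$.

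A starting point for $\mathcal M^{(i)}$ is therefore found by examining the sign of at most one quadratic on each arc of $\partial\mathcal M^{(i-1)}$. In all, the $g$ circuits use $O(g^3)$ polynomials $\psi_J$, each costing $O(g^3)$ operations. ∎

We make no claim that this procedure is numerically stable.

## 5. Implications for LSQR

Let $S\subset(0,\infty)$ be closed in $\mathbb R$ and contain the squares of the nonzero singular values of $\hat A$. Put $b=\hat A^T\hat b$. Let $A$ act as $\hat A^T\hat A$ on the range of $\hat A^T$, and as multiplication by some element of $S$ on the null space of $\hat A$. Then $A^{-1}b=\hat A^\dagger\hat b$ is the minimum-norm solution of (LS), and the LSQR iterates are the CG iterates for $(A,b)$.

In $k$ steps, the Golub–Kahan process forms the products $\hat AV_k$ and $\hat A^TU_{k+1}$, where $U_{k+1}$ has the same range as $[\hat b,\hat AV_k]$. Call $\hat A'\in\mathbb R^{m\times n}$ *indistinguishable* from $\hat A$ if it gives the same products and the squares of its nonzero singular values lie in $S$. Let $\hat{\mathcal X}$ be the set of the resulting solutions $(\hat A')^\dagger\hat b$, and put

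$$\mathcal H:=\{z:\ b^Tz\le\|\hat b\|^2\}.$$

Within $\mathcal Z$, this is the half-space bounded at the Craig iterate in [5].

**Theorem 5.1.** *At a regular step, $\hat A^\dagger\hat b\in\mathcal R\cap\mathcal H$. If also $n\ge N$ and $m\ge N+1$, then $\hat{\mathcal X}=\mathcal X\cap\mathcal H$. This set is dense in $\mathcal R\cap\mathcal H$, and equals it when $S$ is bounded.*

*Proof.* Let $\hat A'$ be indistinguishable from $\hat A$, and let $z=(\hat A')^\dagger\hat b$. Then $\hat A'^T\hat b=b$ and $\hat A'^T\hat A'V_k=AV_k$. In particular, $\mathcal K_{k+1}$ lies in the range of $\hat A'^T$. The symmetric matrix associated with $\hat A'$ is thus indistinguishable from $A$, and $z\in\mathcal X$. Also $b^Tz=\hat b^T\hat A'(\hat A')^\dagger\hat b\le\|\hat b\|^2$. This proves the first assertion and one inclusion.

Conversely, let $z\in\mathcal X\cap\mathcal H$. The proofs of Lemma 3.2 and Theorem 3.5 give an indistinguishable $A'$ with $A'z=b$ that has an $N$-dimensional invariant subspace $\mathcal V$ containing $z$ and $\mathcal K_{k+1}$. Choose $G\in\mathbb R^{m\times n}$, with last row zero, such that $G^TG$ equals $A'$ on $\mathcal V$ and vanishes on $\mathcal V^\perp$. With $e_m$ the last coordinate vector, put

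$$h=Gz+(\|\hat b\|^2-b^Tz)^{1/2}e_m.$$

Then $G^Th=b$, $\|h\|=\|\hat b\|$, and $G^\dagger h=z$. The matrices $[h,GV_k]$ and $[\hat b,\hat AV_k]$ have the same Gram matrix, so an orthogonal $P$ maps the first to the second. For $\hat A':=PG$ we have $\hat A'V_k=\hat AV_k$ and

$$\hat A'^T[\hat b,\hat AV_k]=G^T[h,GV_k]=[b,AV_k]=\hat A^T[\hat b,\hat AV_k].$$

Hence $\hat A'$ is indistinguishable from $\hat A$, and $(\hat A')^\dagger\hat b=z$. For bounded $S$, Theorem 3.5 completes the proof.

It remains to prove density. The half-space corresponds to the half-plane $H=\{y:\ b^Tx^L+\rho\zeta\le\|\hat b\|^2\}$. If $\mathcal M$ meets the interior of $H$, then such points are dense in $\mathcal M\cap H$ by convexity, and each is a limit of points of $\mathcal M_0\cap H$. Otherwise $\nu_A$ minimizes the moment of order $2k+1$ among the measures representing $\mathcal L$. It then represents a boundary point of $\mathcal C_{2k+1}$, and (M2) gives $\mathcal M\cap H=\{y(x_*)\}\subseteq\mathcal M_0$. In both cases, density follows from (3.4). ∎

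Under these hypotheses, Theorem 3.8 and the sharp bounds (3.6) hold for (LS) with $\mathcal M\cap H$ in place of $\mathcal M$. The proofs are unchanged.

## 6. Examples

### 6.1. An indefinite system

Let $S=[-2,-1]\cup[1,2]$ and $n\ge4$. Suppose that one Lanczos step gives $\beta_1=1$, $\alpha_1=0$, and $\beta_2=\sqrt3$. These data can be produced by eigenvalues $\pm\sqrt3$, so the step is regular. We have $K(t,t')=tt'+\frac13$ and $u_\zeta=\theta^2-\zeta\theta-\frac13$, and (3.3) gives

$$\psi_{\{0\}}=\tfrac23-\tfrac32\zeta^2,\qquad \psi_{\{1\}}=3\zeta^2-\tfrac1{12},\qquad \psi_{\{0,1\}}=\tfrac16-\zeta^2.$$

The possible solutions are exactly the points of $\mathcal Z$ with

$$3\zeta^2-\tfrac1{12}\le\|z^\perp\|^2\le\tfrac16-\zeta^2.$$

This is the part of a ball between the two sheets of a hyperboloid, and it is not convex. The boundary of $\mathcal M$ has $2g=4$ arcs, with labels $\emptyset,\{1\},\{0,1\},\{1\}$.

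The residual bound $\rho/\min_{\lambda\in S}|\lambda|$ for the MINRES error equals $1$. The optimal bound is $\sqrt{2/3}$ if we use only $|\lambda|\ge1$, and it is $1/\sqrt6$ if we use $S$.

### 6.2. A known outlier

The next result shows that the gain over Theorem 3.1 is unbounded, even when that theorem is given the exact smallest eigenvalue.

**Proposition 6.1.** *Let $0<a\le1/4$ and $n\ge k+3$, and let the spectrum of $A$ lie in $\{a\}\cup(1,2]$. Suppose that the smallest Ritz value $\vartheta$ at step $k$ satisfies $\vartheta\le a+a^2/2$. Let $r$ be the CG residual. Then the region for $S=\{a\}\cup[1,\infty)$ satisfies*

$$\max_{z\in\mathcal R}\|z-x_k^{CG}\|\le\sqrt2\,\|r\|\le2\sqrt2\,\|x_*-x_k^{CG}\|.$$

*By contrast, any guaranteed error bound, for any point, that uses only the Lanczos data and $A\succeq aI$ is at least $\|r\|/\sqrt{8a}$.*

*Proof.* No gap has both endpoints among the reciprocals of the eigenvalues, so the step is regular. By Theorem 3.5 it suffices to consider $z=A'^{-1}b\in\mathcal X$, for which $z-x_k^{CG}=A'^{-1}r$. Write $r=r_a+r_1$, where $r_a$ is the orthogonal projection of $r$ onto the null space of $A'-aI$.

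Since the process has not terminated, $a<\vartheta\le1/2$. The CG residual polynomial vanishes at $\vartheta$, so $(A'-\vartheta I)^{-1}r$ lies in $\mathcal K_k$ and is orthogonal to $r$. Therefore

$$\frac{\|r_a\|^2}{\vartheta-a}=r_1^T(A'-\vartheta I)^{-1}r_1\le2\|r_1\|^2.$$

It follows that $\|r_a\|\le a\|r_1\|$, and so

$$\|A'^{-1}r\|^2\le a^{-2}\|r_a\|^2+\|r_1\|^2\le2\|r\|^2.$$

Since $\|A\|\le2$, we have $\|r\|\le2\|x_*-x_k^{CG}\|$ and $\tilde\phi^2\ge r^TA^{-1}r\ge\|r\|^2/2$. The ellipsoid of Theorem 3.1 thus has a semiaxis of length at least $\|r\|/\sqrt{8a}$, and no ball of smaller radius contains its interior. ∎

The ratio of the two bounds is at least $1/(4\sqrt a)$, while the condition number of $A$ is at most $2/a$. The smallest Ritz value decreases with $k$, so the condition on $\vartheta$ persists once it is met. By the Kaniel–Paige bound [15], it is met after $O(\log(1/a))$ steps if the angle between $b$ and the eigenspace of $a$ is bounded away from $\pi/2$.

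The gain does not require $a$ to be known exactly. If $\{a\}$ is replaced by $[a-\varepsilon,a+\varepsilon]$, then weak compactness of the representing measures shows that the sets $\mathcal M$ decrease to the one above as $\varepsilon\to0$. At any fixed step, a sufficiently accurate enclosure therefore gives nearly the same bound.

## 7. Conclusions

For any closed enclosure of the spectrum that omits the origin, we have described the solutions compatible with $k$ steps of the Lanczos process, and we have carried the description over to the Golub–Kahan process. At regular steps, and under the stated conditions on the dimensions, the resulting 2-norm bounds are the best that this information allows. Hallman's ellipsoid is the case of a half-line. Additional gaps produce regions that may be nonconvex and much smaller. For a finite union of intervals, the number of faces grows only linearly with the number of intervals.

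The enclosure must be supplied by the user, and our analysis assumes exact arithmetic. The behavior of the recurrences (4.1), and of the bounds themselves, after the Lanczos vectors lose orthogonality remains open.

## References

[1] P. J. di Dio, *Weyl circles for one-dimensional moment problems*, arXiv:1506.06589, 2015.

[2] R. Estrin, D. Orban, and M. Saunders, *Euclidean-norm error bounds for SYMMLQ and CG*, SIAM J. Matrix Anal. Appl., 40 (2019), pp. 235–253.

[3] R. Estrin, D. Orban, and M. Saunders, *LSLQ: An iterative method for linear least-squares with an error minimization property*, SIAM J. Matrix Anal. Appl., 40 (2019), pp. 254–275.

[4] G. Golub and G. Meurant, *Matrices, moments and quadrature II: How to compute the norm of the error in iterative methods*, BIT, 37 (1997), pp. 687–705.

[5] E. Hallman, *Sharp 2-norm error bounds for LSQR and the conjugate gradient method*, SIAM J. Matrix Anal. Appl., 41 (2020), pp. 1183–1207.

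[6] M. G. Krein, *The theory of self-adjoint extensions of semi-bounded Hermitian transformations and its applications I*, Mat. Sb., 20 (1947), pp. 431–495.

[7] M. G. Krein and A. A. Nudel'man, *The Markov Moment Problem and Extremal Problems*, AMS, Providence, RI, 1977.

[8] S. Kuhlmann, M. Marshall, and N. Schwartz, *Positivity, sums of squares and the multi-dimensional moment problem II*, Adv. Geom., 5 (2005), pp. 583–606.

[9] G. Meurant and P. Tichý, *The behaviour of the Gauss-Radau upper bound of the error norm in CG*, arXiv:2209.14601, 2022.

[10] C. A. Micchelli and T. J. Rivlin, *A survey of optimal recovery*, in Optimal Estimation in Approximation Theory, Plenum, New York, 1977, pp. 1–54.

[11] R. Nailwal and A. Zalar, *The truncated univariate rational moment problem*, arXiv:2411.11480, 2024.

[12] C. Paige, B. Parlett, and H. van der Vorst, *Approximate solutions and eigenvalue bounds from Krylov subspaces*, Numer. Linear Algebra Appl., 2 (1995), pp. 115–133.

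[13] C. Paige and M. Saunders, *Solution of sparse indefinite systems of linear equations*, SIAM J. Numer. Anal., 12 (1975), pp. 617–629.

[14] C. Paige and M. Saunders, *LSQR: An algorithm for sparse linear equations and sparse least squares*, ACM Trans. Math. Software, 8 (1982), pp. 43–71.

[15] B. Parlett, *The Symmetric Eigenvalue Problem*, SIAM, Philadelphia, 1998.

[16] K. Schmüdgen, *The Moment Problem*, Springer, Cham, 2017.

[17] G. Szegő, *Orthogonal Polynomials*, 4th ed., AMS, Providence, RI, 1975.
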